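# Convergence of Model-Targeted Data Poisoning Attacks from a Single Parabola

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-targeted poisoning attack alters training data until the learned model agrees with one chosen by the adversary. For the constrained learning models of Intelligent Transportation Systems (ITS), Wang et al. (2025) carry out such attacks by semi-derivative descent and establish linear convergence with factor $1-\sigma/L$. Their proof, like the textbook proof for gradient descent, minimizes two quadratics and compares the minimum values. This paper proves the theorem with one quadratic in one variable, whose minimum value is never computed. We compare the prescribed step with a trial step along the same line, of length $\sigma/L$ times the distance to the target data. The argument is a scalar form of a comparison due to Nesterov. It needs no Polyak–Łojasiewicz inequality, no optimality condition, and no geometric property of the feasible region.

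**Keywords:** Data poisoning attack · ITS · Semi-derivative descent · Linear convergence

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\bar x$, $x^k$ | training data before the attack and after $k$ iterations |
| $S(x)$ | model learned from data $x$ |
| $y^*$, $x^*$ | the adversary's target, and admissible data with $S(x^*)=y^*$ |
| $\Omega$, $Q_x$ | admissible data, and feasible attack directions at $x$ |
| $G$, $DG(x)(v)$ | attack objective, and its one-sided derivative along $v$ |
| $\Delta x^k$, $\eta^k$ | unit direction and step size of iteration $k$ |
| $\sigma$, $L$, $q$ | lower and upper curvature bounds, and their ratio $q=\sigma/L$ |

## 1 Introduction

Learning models in ITS are often trained on data that travelers contribute themselves, so a dishonest contributor can influence what is learned. To assess this risk, one asks whether the model can be driven to a prescribed target, and how quickly. Physical constraints complicate the question, because the solution of a constrained learning problem may have only one-sided derivatives with respect to the data.

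Wang et al. (2025) therefore move the data along the feasible direction with the smallest semi-derivative. Their main result (their Theorem 2) concerns an attack objective that is $\sigma$-strongly convex, with second-order directional derivatives bounded by $L$. Each iteration then multiplies the optimality gap by at most $1-\sigma/L$.

This paper gives a simpler proof of that result. Let $a$ be the slope along the chosen direction and $r$ the distance to the target data. Along the search line, the change in the objective is at most $P(t)=at+Lt^2/2$, and the prescribed step minimizes $P$. At the trial step $t=(\sigma/L)r$,

$$
P\Big(\frac{\sigma}{L}r\Big)=\frac{\sigma}{L}\Big(ar+\frac{\sigma}{2}r^2\Big).
$$

Since no feasible direction has slope below $a$, strong convexity bounds the bracket by minus the optimality gap. This is the whole argument.

Section 2 places it among earlier proofs, Sections 3 and 4 state the problem and the theorem, and Section 5 clarifies the statement with two examples. Appendix A contains the complete proof.

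## 2 Related Works

Biggio et al. (2012) constructed gradient-based poisoning attacks on support vector machines, and Mei and Zhu (2015) treated poisoning as a bi-level problem. Suya et al. (2021) proved convergence to a target model for an attack that adds training points. The attack of Wang et al. (2025) perturbs existing points, and its analysis belongs to the theory of steepest descent. There, two short routes to the factor $1-\sigma/L$ are known.

The first goes back to Polyak (1963); see also Boyd and Vandenberghe (2004, Chapter 9) and Karimi et al. (2016). Minimizing an upper quadratic shows that a step gains at least $a^2/(2L)$. Minimizing a lower quadratic shows that the gap is at most $a^2/(2\sigma)$, which is the Polyak–Łojasiewicz (PL) inequality. One then eliminates $a^2$. Wang et al. (2025) take this route. They also prove an optimality condition to determine the sign of $a$, and they treat an optimal iterate separately.

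The second route regards the next iterate as the minimizer of a quadratic model in all the variables. It then tests that model on the segment leading to the optimum (Nesterov, 2013; Richtárik and Takáč, 2014). A related device rescales the curvature of the model (Karimi et al., 2016; Karimireddy et al., 2018). These are the works closest to ours, and both the trial point and the scaling by $\sigma/L$ come from them. To apply this route to semi-derivative descent, one must first show that the step solves such a subproblem over the cone of feasible directions. That again requires the sign of $a$.

Our change is to place the trial point on the search line itself, which removes the intermediate result of each route.

| Proof | Quadratics minimized | Intermediate results besides the Taylor bound |
|---|---|---|
| Wang et al. (2025) | two, both values computed | PL inequality, optimality condition |
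| Textbook route | two, both values computed | PL inequality |
| Model route, adapted to this method | one, over a cone in $\mathbb R^n$ | sign of $a$, step solves the subproblem |
| This paper | one, over $\mathbb R$, value not computed | none |

For Euclidean gradient and proximal gradient steps, the sharp factor is $(1-\sigma/L)^2$ (Taylor et al., 2018). Berg Thomsen et al. (2026) reduce its proof for gradient descent to three interpolation inequalities and one square. Those inequalities involve gradients and inner products and need a proof of their own. We do not use them.

## 3 Background and Problem Formulation

Given data $x\in\mathbb R^n$, the victim minimizes a training loss $g_0(x,y)$ over models $y$ that satisfy equality and inequality constraints. Its solution $S(x)$ is taken to be unique. The adversary starts from clean data $\bar x$, fixes a target $y^*$, and solves

$$
\min_{x\in\Omega}\ G(x)=\|S(x)-y^*\|^2,\qquad \Omega=\{x\in X:\ \|x-\bar x\|\le\delta\}. \tag{1}
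$$

The budget $\delta$ limits the size of the perturbation, and $X$ collects the restrictions of the application.

**Definition 1 (Attainable target).** The target $y^*$ is *attainable* if $S(x^*)=y^*$ for some $x^*\in\Omega$. Such an $x^*$ solves (1), with $G(x^*)=0$.

## 4 Semi-derivative Descent and Its Convergence

### 4.1 The Descent Method

We use the definitions of Wang et al. (2025). Those concerning derivatives are recalled in Appendix A.1.

**Definition 2 (Feasible attack directions).** For any point $x$, set

$$
Q_x=\{v\in\mathbb R^n:\ x+\epsilon v\in\Omega\ \text{ for some }\epsilon>0\}.
$$

A run of *semi-derivative descent* is a finite or infinite sequence with $x^0=\bar x$ and

$$
\Delta x^k\in\operatorname*{argmin}_{v\in Q_{x^k},\ \|v\|=1}DG(x^k)(v),\qquad
\eta^k=-\frac{DG(x^k)(\Delta x^k)}{L},\qquad
x^{k+1}=x^k+\eta^k\Delta x^k. \tag{2}
$$

### 4.2 Convergence to the Target Model

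**Assumption 1.** The objective $G$ is twice directionally differentiable. There are constants $0<\sigma\le L$ such that, for all points $x,z$ and all unit vectors $v$,

$$
G(z)-G(x)\ \ge\ DG(x)(z-x)+\frac{\sigma}{2}\|z-x\|^2, \tag{3}
$$

$$
G''(x;v,v)\ \le\ L. \tag{4}
$$

This is implied by Assumption 1 of Wang et al. (2025). Their other two assumptions, Lipschitz continuity of $S$ and compactness of $\Omega$, are not needed below.

**Theorem 1 (Wang et al., 2025, Theorem 2).** *Let Assumption 1 hold, and let $x^*$ minimize $G$ over $\Omega$. Then every iterate of (2) satisfies*

$$
G(x^k)-G(x^*)\ \le\ \Big(1-\frac{\sigma}{L}\Big)^k\big(G(\bar x)-G(x^*)\big). \tag{5}
$$

*In particular, if $y^*$ is attainable, then $\|S(x^k)-y^*\|^2\le(1-\sigma/L)^k\,\|S(\bar x)-y^*\|^2$.*

*The proof is given in Appendix A.2.*

**Remark.** The statement printed by Wang et al. (2025) has both differences in (5) reversed. This is a misprint: the last display of their proof yields (5), and the reversed inequality fails in Example 1 below.

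## 5 Illustrating the Theorem

**Example 1 (Direction of the inequality).** Let the victim minimize $(y-x)^2$, and let $y^*=0$, so that $G(x)=x^2$. Take $\bar x=1$, $X=\mathbb R$, $\delta=2$, $\sigma=2$ and $L=4$. Then $x^1=1/2$, and (5) reads $1/4\le1/2$. With the differences reversed it would read $-1/4\le-1/2$.

**Example 2 (Iterates outside $\Omega$).** Let the victim minimize $(y_1-x_1)^2+(y_2-2x_2)^2$, and let $y^*=0$. Then $G(x)=x_1^2+4x_2^2$, with $\sigma=2$ and $L=8$. Take $\bar x=(1,1)$, $\delta=2$ and $X=\{x:|x_1-x_2|\le1/2\}$. All directions are feasible at $\bar x$, so

$$
x^1=(1,1)-\tfrac18(2,8)=(3/4,\,0)\notin\Omega.
$$

Thus rule (2) does not keep the intermediate data admissible. Theorem 1 covers such runs, because its proof requires only $x^*\in\Omega$.

## 6 Concluding Remarks

The convergence theorem for semi-derivative descent follows from evaluating one parabola at one trial step. The proof is valid for any norm, and for any feasible region containing $x^*$.

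The classical proofs were already short, so the gain over them is modest. We use the same hypotheses and remove one intermediate lemma. If one counts only the hypotheses invoked and the residual squares, in the manner of Berg Thomsen et al. (2026), our proof ties with the textbook one. Compared with Wang et al. (2025), it also removes the optimality condition and the discussion of signs.

## Appendix A: Convergence of the Model-Targeted Attack

### Appendix A.1. Definitions and Assumptions

Assumption 1 is understood on $\mathbb R^n$, or on any open convex set containing $\Omega$ and the iterates. In fact, we use (3) only for the pairs $(x^k,x^*)$, and (4) only on the segments $[x^k,x^{k+1}]$.

**Definition 3 (Directional derivatives).** The function $G$ is *twice directionally differentiable* if the limits

$$
DG(x)(v)=\lim_{t\to0^+}\frac{G(x+tv)-G(x)}{t},\qquad
G''(x;v,w)=\lim_{\theta\to0}\frac{DG(x+\theta w)(v)-DG(x)(v)}{\theta}
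$$

exist and are finite for all $x,v,w$.

A semi-derivative, when it exists, equals the first limit. Directly from the definition, $DG(x)(cv)=c\,DG(x)(v)$ for $c\ge0$.

**Remark.** Definition 3 justifies the ordinary Taylor formula along lines, which Wang et al. (2025) also use. The function $f(t)=G(x+tv)$ has finite one-sided derivatives, so it is continuous. Its right derivative $p(t)=DG(x+tv)(v)$ is differentiable by the second limit. Hence $f(t)-\int_0^tp$ is continuous with zero right derivative, and is therefore constant. It follows that $f'=p$ and $f''(t)=G''(x+tv;v,v)$.

### Appendix A.2. Convergence Analysis

***Proof of Theorem 1.*** Fix $k$, and put

$$
q=\frac{\sigma}{L},\qquad a=DG(x^k)(\Delta x^k),\qquad r=\|x^*-x^k\|,\qquad P(t)=at+\frac L2t^2 .
$$

The vector $x^*-x^k$ is either zero or $r$ times a unit vector of $Q_{x^k}$. The choice of $\Delta x^k$ therefore gives $ar\le DG(x^k)(x^*-x^k)$. Hence

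$$
\begin{aligned}
G(x^{k+1})-G(x^k)
&\le P(\eta^k) &&\text{by Taylor's formula and (4)}\\
&\le P(qr)=q\Big(ar+\frac{\sigma}{2}r^2\Big) &&\text{since } \eta^k=-a/L \text{ minimizes } P\\
&\le q\,\big(G(x^*)-G(x^k)\big) &&\text{by the bound on } ar \text{ and (3)}.
\end{aligned}
$$

That is, $G(x^{k+1})-G(x^*)\le(1-q)\big(G(x^k)-G(x^*)\big)$. Since $1-q\ge0$, induction gives (5). For an attainable target, substitute $G(x^*)=0$. $\square$

**Remark (Smaller perturbations).** The step size enters only through $P(\eta^k)\le P(qr)$, and $P$ decreases on $(-\infty,\eta^k]$. So if $R\ge\|x^*-x^k\|$, the capped step $\min\{\eta^k,qR\}$ achieves the same contraction. An adversary can thus limit each perturbation to $qR$ without losing the rate (5).
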